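# Provable Limits of Distillation for Reasoning Models: Failing to Backtrack from Efficient Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning models are often trained on the search traces of a stronger teacher. In a pathfinding model of chain-of-thought, Wei and Kim (2026) showed that fine-tuning on shortest paths yields exponentially slow search, while fine-tuning on the backtracking traces of an RLVR-trained model yields linear-time search. We determine how far the second guarantee extends. It already fails for depth-first search: on the same graph, the distilled student takes time exponential in the depth. For teachers whose attempts have length at most $\ell$, we prove that the student's worst-case search time is $2^{\Theta(\ell)}$ with one or two tokens of context, and **a tower of exponentials of height $\Theta(\ell)$** with any larger fixed context. The cause is that traces stop at the target, so advancing is slightly more frequent in the data than retreating. Deleting the successful attempt from each trace removes this imbalance and reduces the worst case to $\Theta(\ell^2)$.

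## 1. Introduction

Large language models solve difficult problems by trying an approach, recognizing a dead end, and returning to an earlier decision. This behavior can be acquired through reinforcement learning with verifiable rewards (RLVR). It can also be acquired through distillation, that is, supervised fine-tuning (SFT) on the traces of a stronger model or a search algorithm (Gandhi et al., 2024). Distillation is attractive because it requires no exploration by the student.

Wei and Kim (2026) compare these methods on a graph with $W$ branches, each a chain of $K$ bundles of $L$ parallel edges. Their pretrained bigram model finds a hidden leaf in $\Theta(WK^2L)$ steps. SFT on shortest paths makes this exponential in $K$, whereas RLVR reduces it to $\Theta(WK)$. Their Theorem 5 shows that SFT on the RLVR model's traces also achieves $\Theta(WK)$, which suggests that SFT succeeds once the data demonstrate efficient backtracking.

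In that theorem, however, the teacher is itself a bigram, so the student can copy it exactly. Teachers usually remember more than their students. This raises the question:

<p align="center"><i>If the teacher backtracks efficiently, how slow can its distilled student be?</i></p>

**Our contributions.** We keep the graph, verifier and loss of Wei and Kim, give the teacher memory, and let the student see $k$ tokens of context. The teacher never knows the target, and all its failed attempts stay in the data.

- We prove that distilling depth-first search (DFS) gives search time $e^{\Omega(K/W)}$ for every $k\le L$, although DFS itself takes $O(WKL)$ steps.
- We construct a teacher that adds only $O(\log^* L)$ steps to each RLVR attempt, yet whose student with $k=3$ needs $\exp(L^{\Omega(1)})$ steps. For general $k$, the cost is doubly exponential in $k$.
- We prove matching upper bounds. The worst case is exponential in the attempt length for $k\le2$ and a tower for $k\ge3$.
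- We show that training only on failed attempts gives a tight quadratic bound at every context length.

Intuitively, the verifier ends the last attempt at the leaf, so the data contain $W$ advances for every $W-1$ retreats. Whenever the context does not reveal which of the two is under way, the student leans forward. These small biases multiply, and the student becomes unable to leave a wrong branch.

Complete proofs appear in the appendix.

## 2. Related Work

**Distilling search.** Gai, Block and Risteski (2026) separate search scaffolds from their students, assuming $\mathsf{NL}\not\subseteq\mathsf{TC}^0$. There, no student in the class solves the task. Our bounds are unconditional, and our student class always contains the efficient RLVR policy. Pipis et al. (2025) observe that distilled students loop more than their teachers, and explain this through hard-to-learn actions and correlated errors. Our mechanism is different and operates at the exact loss minimizer at temperature one. Li et al. (2026) show that imitation transfers the timing of revisions only insofar as the student's features predict it. On the positive side, transformers that see the whole history can provably learn DFS (Ma and Sojoudi, 2026; Yang et al., 2026).

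**Imitating experts with memory.** A Markov policy can reproduce the occupancy measure of a history-dependent one (Derman and Strauch, 1966; Laroche and Tachet des Combes, 2023). This does not control search time here, because stopping depends on a hidden target. The closest example we know is that of Lazzati et al. (2026, Appendix C), where cloning an expert on a line produces a random walk and loses a constant amount of success probability.

**Random walks on digraphs.** Two of our upper bounds adapt standard arguments. Theorem 3(b) is an entrywise perturbation bound in the manner of O'Cinneide (1993). Theorem 4 uses the energy argument for nonreversible chains (Doyle and Steiner, 2011; Gaudillière and Landim, 2014). We know of no precedent for the tower bounds.

## 3. Problem Formulation

### 3.1 The pathfinding task

We use the graph of Wei and Kim. A fork $f$ has $W\ge2$ identical branches. A branch contains $K\ge1$ *diamonds*, where diamond $j$ consists of $L$ parallel edges between $u_{j,l}$ and $u_{j,r}$. For $0\le j\le K$, *connector* $j$ is a single edge between $u_{j,r}$ and $u_{j+1,l}$. Here $u_{0,r}=f$, and $u_{K+1,l}$ is the leaf.

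A token is an edge together with a direction. Generation starts at $f$, and a verifier stops it on arrival at a uniformly random target leaf. Policies do not see the target, and they choose a branch uniformly at each visit to $f$.

### 3.2 Teachers

An *attempt* is a walk in one branch that starts and ends at $f$, avoids $f$ in between, and visits the leaf exactly once. A *teacher* is a finitely supported distribution over attempts, the same in every branch. It produces a trace by running independent attempts until the verifier stops it.

We write $\ell$ for an upper bound on the attempt length, so the teacher's expected search time is at most $W\ell$. The converged RLVR policy of Wei and Kim is the teacher that walks straight to the leaf and back, with $\ell=4K+2$.

### 3.3 Distillation

The student is a table $\pi(\cdot\mid s)$. Its *context* $s$ consists of the last $k$ tokens since the most recent visit to $f$, or all of them if there are fewer. Earlier attempts are independent of the current one, so we do not retain them. The context at $f$ is $\varnothing$. The case $k=1$ is the bigram model of Wei and Kim.

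Like them, we study the converged student. It minimizes the population loss

$$\mathbb E_{\text{trace}}\Big[-\sum_t\log\pi(\text{token}_t\mid\text{context before token}_t)\Big].$$

We denote its expected search time by $H$.

## 4. Main Results

### 4.1 Notation

Let $\rho=W/(W-1)\in(1,2]$. Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=2^{\operatorname{tow}(n)}$. Let $\log^*x$ be the least $n$ with $\operatorname{tow}(n)\ge x$.

### 4.2 Distilling Depth-First Search

The *DFS teacher* explores a branch by taking a uniformly random unused edge. If that edge leads to a visited vertex, it immediately returns along it. If no unused edge remains, it retreats along the edge by which it first arrived. Each edge is used once in each direction, so $\ell=2(KL+K+1)$.

**Theorem 1 (SFT on DFS traces).** *Let $L\ge2$ and $1\le k\le L$. The student of the DFS teacher satisfies*

$$H\ge W\exp\Big(\frac{K-1}{21W}\Big).$$

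The proof gives the exact growth factor per diamond. For example, a bigram student with $W=2$ and $L=5$ has $H\ge2(7/4)^{K-1}$. For fixed $W$ and $L$, these traces are within a constant factor of the RLVR traces in length, yet training on them makes the base model exponentially slower.

### 4.3 Students with Longer Context

A longer context can only lower the minimum training loss. Nevertheless, it permits a much worse failure.

**Theorem 2 (Lower bound for nearly straight traces).** *For every $W\ge2$ there are constants $c,C,N_0>0$ such that the following holds. Let $K\ge1$, $k\ge3$, $L\ge9$, and*

$$N=\Big\lfloor\frac{L-1}4\Big\rfloor^{\lfloor(k-1)/2\rfloor}\ \ge\ L^{k/16}.$$

*If $N\ge N_0$, there is a teacher with $\ell\le4K+2+Ck\log^*N$ whose student needs at least $\exp(cN^{1/3})$ steps with probability at least $1/3$.*

For instance, fix $W$, take $L=9$, and let $k=\lfloor K/\log K\rfloor$. The teacher is within a factor $1+o(1)$ of the RLVR policy. Its student needs $\exp(\exp(\Omega(K/\log K)))$ steps, far more than a model trained with no backtracking data.

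### 4.4 Matching Upper Bounds

**Theorem 3 (Upper bounds for every teacher).** *For any teacher with attempts of length at most $\ell$:*

*(a) If $k\le2$, then $H\le W^2\ell\,\rho^{2\ell}$.*

*(b) For every $k$, $H\le W^2\ell\,\rho^{(2K+3)(L+1)^k}$.*

*(c) For every $k$, $H\le W^2b_\ell$, where $b_0=4\ell$ and $b_{r+1}=b_re^{b_r}$.*

Part (a) shows that the exponent $K/W$ in Theorem 1 is optimal for fixed $L$ and $k\le2$. Part (b) shows that the growth $\exp(L^{\Theta(k)})$ in Theorem 2 is optimal for fixed $W$ and $K$. Part (c) is a tower of height $O(\ell)$ that does not depend on the number of contexts.

The gap between short and long contexts appears even on a single training distribution.

**Corollary 1 (More context can hurt).** *Fix $W$ and take the teacher constructed in Theorem 2 for $k=3$. Its bigram student has $H\le K\,2^{O(\log^*L)}$, while its student with three tokens of context has $H\ge\exp(\Omega(L^{1/3}))$.*

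### 4.5 Distilling Balanced Traces

Call the data *balanced* if the final, successful attempt is deleted from every trace. Letting the teacher complete that attempt by walking back to the fork gives the same student.

**Theorem 4 (SFT on balanced traces).** *With balanced data, $H\le W\ell^2/2$ for every teacher and every $k$. For the DFS teacher with $L\ge\max(k,2)$, balanced data give $H\ge(W-1)\ell K/20$.*

Together, these results determine the worst-case cost of distillation in this model.

**Corollary 2 (Worst-case search time).** *Fix $W$ and $k$. As $\ell\to\infty$, the supremum of $H$ over all $K$, $L$ and teachers with attempts of length at most $\ell$ is as follows.*

| Training data | $k\le2$ | $k\ge3$ |
|---|---|---|
| Stopped by the verifier | $2^{\Theta(\ell)}$ | $\operatorname{tow}(\Theta(\ell))$ |
| Balanced | $\Theta(\ell^2)$ | $\Theta(\ell^2)$ |

*Proof.* The upper bounds are Theorems 3(a), 3(c) and 4. For the exponential and quadratic lower bounds, use DFS with $L=\max(k,2)$ and $K=\Theta(\ell)$. For the tower, use Theorem 2 with $K=1$ and $L=\operatorname{tow}(\lfloor\varepsilon\ell\rfloor)$, where $\varepsilon>0$ is a small constant. ∎

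## 5. Overview of Proofs

### 5.1 Proof Sketch for Depth-First Search

DFS bounces across each diamond both on the way out and on the way back. After $k$ such steps, the student can no longer tell the two phases apart. An advancing student therefore turns around with some constant probability $\gamma$. We show that a retreating student turns around with probability exactly $\rho\gamma$. The expected number of crossings then grows by a factor $(1-\gamma)/(1-\rho\gamma)$ per diamond.

### 5.2 Proof Sketch of the Tower Lower Bound

The teacher uses the parallel edges of the last diamond as a scratchpad. Each attempt climbs a short segment of a long ladder of labels, visits the leaf, and climbs back down. The student joins the overlapping segments, and the imbalance makes it drift upward. This requires three tokens of context, because the leaf visit occupies two and a label must survive it.

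The difficulty is that the teacher must exit quickly from every level, and the student could copy that exit. We therefore route the exit through a sequence of gates. Gate $r$ also serves as an entrance for attempts that start $g_r$ levels lower, and these are exponentially more frequent. The student almost always follows them back onto the ladder.

Each gate is passed so rarely that the next can afford an exponentially larger drop without cancelling the upward drift. Thus $O(\log^*N)$ gates suffice for a ladder of height $N^{\Omega(1)}$.

### 5.3 Proof Sketch of the Upper Bounds

We study the ratio $\varphi$ between a context's frequency under the student and its frequency in the data. With balanced data, $\varphi$ is constant. Otherwise, we show that along a typical student transition, $\log\varphi$ drops by more than $g$ with probability at most $1/g$. We then follow the teacher back to the fork. Each step costs one exponential in the change of measure, which produces the tower.

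## 6. Conclusion

Efficient backtracking in the data does not ensure efficient backtracking in the student. The linear guarantee for a bigram teacher becomes exponential for DFS, and a tower in the worst case. Everything beyond a quadratic loss is caused by stopping traces at success.

Our results concern tabular students at the population optimum, and our upper bounds assume independent attempts. The tower construction uses wide diamonds and extremely rare attempts, so it limits what can be guaranteed rather than predicting typical behavior. The DFS example needs neither feature. Whether balancing traces helps large distilled models is an open empirical question.

## A. The Distilled Student

By symmetry, we identify corresponding contexts in different branches. An attempt $\xi$ passes through contexts $s_0=\varnothing,s_1,\dots,s_{|\xi|}=\varnothing$ and reaches the leaf at some time $\sigma$. We call $s_\sigma$ a *leaf context*.

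In expectation, a trace begins $W$ attempts and completes $W-1$. Whether an attempt is begun or completed is independent of its shape. The expected transition counts are therefore proportional to

$$Q(s,s')=\mathbb E\sum_{t=1}^{|\xi|}w_t\mathbf 1\{s_{t-1}=s,\ s_t=s'\},\qquad w_t=\begin{cases}\rho,&t\le\sigma,\\1,&t>\sigma.\end{cases}$$

For balanced data, the same formula holds with $\rho$ replaced by $1$.

Let $d(s)=\sum_{s'}Q(s,s')$. Minimizing the loss row by row gives the transition matrix $P(s,s')=Q(s,s')/d(s)$. The student stays on the support of $d$. It is irreducible there, since each such context lies on an attempt.

The inflow $\sum_{s}Q(s,s')$ equals $\rho d(s')$ at leaf contexts, $d(s')/\rho$ at $\varnothing$, and $d(s')$ elsewhere. Moreover, $d(\varnothing)=\rho$ and $\sum_sd(s)\le\rho\ell$.

Let $\nu$ be the stationary distribution and set $\varphi=\nu/d$. Stationarity reads

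$$\varphi(s')d(s')=\sum_s\varphi(s)Q(s,s').\tag{1}$$

The student's mean return time to the fork is

$$M=\frac1{\nu(\varnothing)}=\frac{\sum_s\varphi(s)d(s)}{\rho\,\varphi(\varnothing)}\le\ell\max_s\frac{\varphi(s)}{\varphi(\varnothing)}.\tag{2}$$

Let $\psi(s)$ be the probability of reaching the leaf before the fork from $s$, with $\psi(\varnothing)=0$ and $\psi=1$ on leaf contexts. An excursion from the fork reaches the leaf with probability $p=\sum_sP(\varnothing,s)\psi(s)$.

**Lemma 1.** *For either kind of data, $(W-1)M/p\le H\le WM/p$. For data stopped by the verifier, $p\ge1/W$, and hence $(W-1)M\le H\le W^2M$.*

*Proof.* Divide the unstopped walk into rounds, each ending at the first return to the fork after a leaf visit. By Wald's identity, a round has mean length $M/p$. The leaves visited in different rounds are uniform, independent of each other, and independent of the round lengths. The search begins $W$ rounds in expectation and completes all but the last. This proves the first claim.

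For the second, evaluate $\sum_{s,s'}Q(s,s')(\psi(s')-\psi(s))$ in two ways. Telescoping along attempts gives $\rho-1$. Summing by rows gives $\rho p$ at $\varnothing$, a nonpositive amount at leaf contexts, and zero elsewhere. Thus $p\ge1-1/\rho=1/W$. ∎

## B. Depth-First Search

*Proof of Theorem 1.* In each diamond, the teacher has two phases. A *probe* crosses from right to left and returns along the same edge.

1. The forward phase consists of an entry edge followed by $X$ probes.
2. The backward phase consists of $L-1-X$ probes followed by the reversed entry edge.

Here $X$ is uniform on $\{0,\dots,L-1\}$, the edges are used in uniformly random order, and different diamonds are independent. The length of either phase is distributed as $2X+1$.

**Reduction to two states.** Fix a diamond $j<K$. While the connector by which the student entered remains in its context, the student follows the exact law of the corresponding phase. Indeed, that connector identifies the phase, and the earlier tokens in the context are independent of the choices in diamond $j$. For a backward entry, this holds because exploring the deeper diamonds takes more than $L\ge k$ steps.

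Call a context *neutral* if it consists of $k$ tokens in diamond $j$. From either entrance, the student reaches a neutral context with probability $\alpha=\Pr(2X+1\ge k)$. Otherwise it passes through the diamond without reversing its overall direction.

In a neutral context, directions alternate, and two tokens use the same edge exactly when they form a consecutive leftward–rightward pair. Up to permuting the parallel edges, there are thus two neutral contexts: $\mathsf R$, ending on the right, and $\mathsf L$, ending on the left. Since $Q$ is invariant under these permutations, we may merge each class into one state.

Let $a_{\rm o}$ and $a_{\rm e}$ be the expected numbers of odd and even integers in $[k,2X]$. Odd-numbered tokens end on the right in a forward phase and on the left in a backward phase. The weights are therefore

$$\begin{aligned}\mathsf R\to\mathsf L&:\ u=\rho a_{\rm o}+a_{\rm e},&\qquad\mathsf R\to\text{forward exit}&:\ \rho\alpha,\\ \mathsf L\to\mathsf R&:\ v=\rho a_{\rm e}+a_{\rm o},&\mathsf L\to\text{backward exit}&:\ \alpha.\end{aligned}$$

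Put $D=u+\rho(\alpha+v)$. Solving the two first-step equations shows that the probability of exiting backward is $u/D$ from $\mathsf R$ and $(u+\rho\alpha)/D$ from $\mathsf L$.

**Reversal probabilities.** Let $\gamma$ be the probability of exiting backward after a forward entry. Let $\gamma'$ be the probability of exiting forward after a backward entry.

If $k$ is odd, the first neutral state is $\mathsf R$ after a forward entry and $\mathsf L$ after a backward entry. Also $a_{\rm o}=a_{\rm e}$, so $u=v$, and

$$\gamma=\alpha u/D,\qquad\gamma'=\alpha\rho v/D.$$

If $k$ is even, the two states are exchanged. Also $a_{\rm e}=a_{\rm o}+\alpha$, so $u+\rho\alpha=\alpha+v$, and

$$\gamma=\alpha(u+\rho\alpha)/D,\qquad\gamma'=\alpha\rho(\alpha+v)/D.$$

In both cases $\gamma'=\rho\gamma$. Since $k\le L$, both $\alpha$ and $u$ are at least $\Pr(2X\ge k)\ge\lfloor L/2\rfloor/L\ge1/3$. In particular, $\gamma'<1$. Using $v\le\rho u$ and $\rho\le2$, we obtain

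$$\gamma\ge\frac{\alpha u}{5u+2\alpha}\ge\frac1{21}.\tag{3}$$

**Growth along the branch.** Let $c_j$ be the expected number of forward crossings of connector $j$ during one student excursion. It equals the expected number of backward crossings, and $c_0=1$. For $1\le j<K$, counting forward exits from diamond $j$ gives $c_j=(1-\gamma)c_{j-1}+\rho\gamma c_j$. Hence

$$\frac{c_j}{c_{j-1}}=\frac{1-\gamma}{1-\rho\gamma}\ge1+\frac1{21(W-1)}\ge e^{1/(21W)}.$$

Lemma 1 now gives $H\ge(W-1)M\ge2(W-1)c_{K-1}\ge Wc_{K-1}$. ∎

For $k=1$, $W=2$ and $L=5$, we have $\alpha=1$, $u=v=6$ and $\gamma=3/10$. The growth factor is then $7/4$.

## C. The Tower Lower Bound

Throughout this section, constants depend only on $W$, and $N$ is sufficiently large.

### C.1 Construction of the Teacher

Set $\lambda=\sqrt\rho$, $G=\lfloor N^{1/3}\rfloor$ and $J=G^2$. Choose an integer constant $g_1\ge1$ such that $\lfloor\lambda^{g/2}\rfloor>g$ for all $g\ge g_1$. Define

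$$g_{r+1}=\min\{G,\lfloor\lambda^{g_r/2}\rfloor\},$$

and let $n$ be the first index with $g_n=G$. Two iterations of $g\mapsto\lfloor\lambda^{g/2}\rfloor$ exceed $2^g$ for large $g$, so $n=O(\log^*N)$.

Let $m=n+m_0$ and $h=6m$, where the constant $m_0$ is chosen in Lemma 3. For large $N$, we have $h\le G$.

We use three kinds of symbols:

- levels $Y_i$, for $0\le i\le J+h$;
- leaf markers $Z_j$, for $0\le j\le J$;
- gates $E_{j,r}$, for $0\le j\le J$ and $1\le r\le n$.

Their total number is $(n+2)(J+1)+h\le N$.

The teacher draws $j\in\{0,\dots,J\}$ with probability proportional to $\lambda^{-j}$. It independently draws $r$ uniformly from $\{1,\dots,n\}$, and forms the word

$$E_{j+g_r,r},\ \ Y_j,Y_{j+1},\dots,Y_{j+h},\ \ Z_j,\ \ Y_{j+h},\dots,Y_j,\ \ E_{j,1},\dots,E_{j,n}.\tag{4}$$

The first symbol is omitted if $j+g_r>J$.

To turn this word into an attempt, put $q=\lfloor(L-1)/4\rfloor$ and $\kappa=\lfloor(k-1)/2\rfloor$. Then $N=q^\kappa$ and $2\kappa+1\le k\le4\kappa$. Give each symbol a distinct code in $\{1,\dots,q\}^\kappa$.

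Reserve one *plain* edge in every diamond. Label $4q$ other edges of the last diamond by a type in $\{1,2,3,4\}$ and a digit in $\{1,\dots,q\}$. The *block* of a symbol starts at $u_{K,r}$ and crosses the last diamond $4\kappa$ times. It spells the symbol's code four times, using types $1,2,3,4$ in order, and ends at $u_{K,r}$.

The teacher walks straight to $u_{K,r}$ using plain edges and writes the blocks of (4). Immediately after the block of $Z_j$, it steps to the leaf and back. After the last block, it returns straight to the fork using plain edges. The length of the attempt is at most

$$4K+2+4\kappa(2h+n+4)=4K+2+O(k\log^*N).$$

### C.2 The Learned Transitions

**Lemma 2.** *The student writes complete blocks, and their symbols form a Markov chain. Its transition probabilities, including termination, are proportional to the expected transition counts in (4), weighted by $\rho$ up to the arrival at $Z_j$ and by $1$ afterward.*

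*Proof.* Consider the moment when $a$ tokens of a new block have been written, with $0\le a<\kappa$. Since $k\le4\kappa$, the context is determined by these tokens and the previous symbol.

Conversely, the context determines both. The types mark the block boundary. Even after a leaf visit, at least $k-a-2\ge\kappa$ tokens of the previous block remain, and these contain its whole code. For the first block, the plain descent plays the role of the previous symbol.

The student thus samples each digit of the next code from its weighted conditional law, given the previous symbol and the earlier digits. At $a=0$, termination is one of the possible choices. By the chain rule, the next symbol has the claimed law.

Every other token is determined by its context. It either copies the digit from $\kappa$ steps earlier with the next type, belongs to the leaf visit after a marker, or continues a plain path. ∎

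Drop the common normalizing factor and define

$$U_i=\sum_{0\le j\le J:\ j\le i<j+h}\lambda^{-j}.$$

Apart from the detour $Y_i\to Z_{i-h}\to Y_i$, the transitions out of levels and gates are as follows.

| Transition | Weight |
|---|---|
| $Y_i\to Y_{i+1}$ | $\rho U_i$ |
| $Y_i\to Y_{i-1}$ | $U_{i-1}$ |
| $Y_i\to E_{i,1}$, for $i\le J$ | $\lambda^{-i}$ |
| $E_{i,r}\to E_{i,r+1}$, or termination if $r=n$ | $\lambda^{-i}$ |
| $E_{i,r}\to Y_{i-g_r}$, for $i\ge g_r$ | $\rho\lambda^{-i+g_r}/n$ |

Let $m\le i\le J$. Shifting $j$ by one gives $U_i\ge U_{i-1}/\lambda$. The term $j=i-m$ gives $U_{i-1}\ge\lambda^{-i+m}$. Consequently:

1. Moving up from $Y_i$ is at least $\lambda$ times as likely as moving down.
2. Entering the gates from $Y_i$ is at most $\lambda^{-m}$ times as likely as moving down.
3. If $i\ge g_r$, the student passes gate $E_{i,r}$ with probability at most $n\lambda^{-g_r}$.

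### C.3 Escape Time

After the student's first leaf visit, record its successive levels $I_0,I_1,\dots$, recording $0$ if the word terminates. Note that $I_0\ge h$. Define the nonincreasing function

$$V(i)=\begin{cases}1,&i\le0,\\ e^{-i/G}/i,&1\le i\le J,\\ V(J),&i>J.\end{cases}$$

**Lemma 3.** *Let $\delta=e^{1-G}+n\lambda^{-G}$. If $m_0$ is a sufficiently large constant, then for all $i\ge m$,*

$$\mathbb E[V(I_{t+1})\mid I_t=i]\le V(i)+\delta.$$

*Proof.* Suppose first that $i\ge J$. The word terminates before the next level with probability at most $n\lambda^{-G}$. Otherwise the next level is at least $J-G$, and $V(J-G)\le e^{1-G}$.

Now let $m\le i<J$, and put $\eta=1/G+1/i\le2/m$. Then

$$V(i\pm1)/V(i)=1\mp\eta+O(\eta^2).$$

For integers $1\le g\le G$, we also have

$$\frac{V(i-g)}{V(i)}\le e^{g/G}\Big(1+\frac{2g^2}i\Big)\le1+6g^2\eta.\tag{5}$$

When $i>g$, the first inequality follows from $i/(i-g)\le1+g(g+1)/i$. When $i\le g$, it follows from $ie^{i/G}\le e^{g/G}g^2/i$.

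Condition on entering the gates. Call a return to the ladder from gate $r$ a *drop of size $g_r$*. If $i<G$, also regard arrival at the first gate with $g_r>i$ as a drop of size $g_r$. Such an arrival leads to termination, whose value $1$ equals $V(i-g_r)$. The only remaining outcome is termination with $i\ge G$, which has probability at most $n\lambda^{-G}$.

For $r\ge2$, a drop of size $g_r$ requires passing gate $r-1$ with $i\ge g_{r-1}$. Its probability is thus at most $n\lambda^{-g_{r-1}}\le n/g_r^2$. Hence

$$\sum_r\Pr(\text{drop of size }g_r)\,g_r^2\le g_1^2+n^2.$$

Let $p_\downarrow$ be the probability of moving from $Y_i$ directly to $Y_{i-1}$. Facts 1 and 2, together with (5), bound the expected change in $V$ by

$$p_\downarrow V(i)\,\eta\Big[-(\lambda-1)+O(1/m)+6\lambda^{-m}(g_1^2+n^2)\Big]+n\lambda^{-G}.$$

Since $m=n+m_0$, the bracket is negative for large $m_0$, uniformly in $n$. ∎

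*Proof of Theorem 2.* Let $\tau$ be the first $t$ with $I_t<m$. The student cannot leave the branch before $\tau$. Lemma 3 gives $\mathbb EV(I_{t\wedge\tau})\le V(h)+\delta t$. We have $V(h)\le V(m)/6$ and $V(m)\ge1/(3m)$, so

$$\Pr(\tau\le t)\le\frac{V(h)+\delta t}{V(m)}\le\frac16+3m\delta t.$$

This is at most $1/3$ for $t=\lfloor1/(18m\delta)\rfloor\ge\exp(cN^{1/3})$. Independently, the first leaf visited is wrong with probability at least $1/2$. The search therefore takes at least $t$ steps with probability at least $1/3$. ∎

## D. Upper Bounds

By Lemma 1, it suffices to bound $M$. Along an attempt, write

$$y_t=\log\varphi(s_{t-1})-\log\varphi(s_t).$$

### D.1 Contexts of Length at Most Two

*Proof of Theorem 3(a).* Since $k\le2$, the context $z=s_{\sigma+1}$ is the same in every attempt. Multiply the rows of $Q$ at leaf contexts by $\rho$, and redefine $d$ and $\varphi$ accordingly. This preserves $P$, (1) and (2). Now $w_t=\rho$ exactly when $t\le\sigma+1$, and $z$ is the only context whose inflow exceeds its outflow.

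By (1), at every $s\ne z$ the value $\varphi(s)$ is at most a weighted average over the predecessors of $s$. If the maximum of $\varphi$ is attained at such an $s$, it is also attained at all its predecessors. By irreducibility, it is attained at $z$.

Put $x=\log(\varphi(z)/\varphi(\varnothing))\ge0$. Dividing (1) by $\varphi(s')$ and summing over $s'$ gives

$$\mathbb E\sum_tw_t(e^{y_t}-1)=0.$$

The $y_t$ with $t\le\sigma+1$ sum to $-x$, and the later ones sum to $x$. Suppose that in every attempt, at most $b$ of the later ones are nonzero. Apply $e^y-1\ge y$ to the first group and Jensen's inequality to the second. This yields

$$\rho x\ge b(e^{x/b}-1)\ge xe^{x/(2b)}.$$

Thus $x\le2b\log\rho$, and (2) gives

$$M\le\ell\rho^{2b}.\tag{6}$$

Taking $b=\ell$ completes the proof. ∎

*Proof of Corollary 1.* Consider the bigram student. On the plain return path, every context other than the first and $\varnothing$ has a unique predecessor. By (1), $y_t=0$ on entering such a context. Hence (6) holds with $b=O(\log^*L)$, which gives the upper bound. The lower bound is Theorem 2. ∎

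### D.2 Dependence on the Number of Contexts

*Proof of Theorem 3(b).* A branch has $2K+2$ vertices, including the fork, and each has degree at most $L+1$ within the branch. Contexts shorter than $k$ start at the fork. The number of contexts is therefore $S\le(2K+3)(L+1)^k$.

The Markov chain tree theorem (Anantharam and Tsoucas, 1989) states that, for a finite irreducible chain, $\nu(s)$ is proportional to $\sum_T\prod_{e\in T}P(e)$. The sum runs over spanning trees directed toward $s$. It follows that $\varphi(s)$ is proportional to $\sum_T\prod_{e\in T}Q(e)$.

Let $Q^\circ$ denote the balanced weights. Their inflow equals their outflow at every context. The corresponding $\varphi$ is therefore constant, so their tree sums do not depend on $s$. Since $Q^\circ\le Q\le\rho Q^\circ$, we obtain $\varphi(s)/\varphi(\varnothing)\le\rho^{S-1}$. Now apply (2). ∎

### D.3 Arbitrary Contexts

*Proof of Theorem 3(c).* On pairs $(\xi,t)$ with $1\le t\le|\xi|$, define

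$$\mu(\xi,t)=\Pr(\xi)\,w_t\,\varphi(s_{t-1}).$$

This is a probability measure under which both $s_{t-1}$ and $s_t$ have law $\nu$. Hence $\mathbb E_\mu y_t=0$. The inflow at any context is at most $\rho$ times its outflow, so

$$\mathbb E_\mu e^{-y_t}=\sum_{s,s'}Q(s,s')\varphi(s')\le\rho\le2.$$

Using $\max(-y,0)\le e^{-y-1}$, we obtain $\mathbb E_\mu\max(y_t,0)=\mathbb E_\mu\max(-y_t,0)\le1$. Therefore

$$\mu(y_t>g)\le1/g\qquad\text{for all }g>0.\tag{7}$$

Put $B_r=\exp(b_0+\dots+b_{r-1})=b_r/(4\ell)$. Call $(\xi,t)$ *bad* if $y_{t+r}>b_r$ for some $0\le r\le|\xi|-t$. If $r$ is the least such index, then $\varphi(s_{t-1})\le B_r\varphi(s_{t+r-1})$, and so

$$\mu(\xi,t)\le2B_r\,\mu(\xi,t+r).$$

For fixed $r$, the map $(\xi,t)\mapsto(\xi,t+r)$ is injective. By (7), the bad pairs with least index $r$ have total mass at most $2B_r/b_r=1/(2\ell)$. There are at most $\ell$ values of $r$, so the remaining pairs have mass at least $1/2$.

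Every attempt ends at $\varnothing$, so each remaining pair satisfies $\varphi(s_{t-1})\le B_\ell\varphi(\varnothing)$. Summing over these pairs gives

$$\frac12\le B_\ell\,\varphi(\varnothing)\,\rho\ell=\frac{b_\ell\,\nu(\varnothing)}4.$$

Thus $M\le b_\ell/2$. ∎

## E. Balanced Traces

*Proof of Theorem 4.* With balanced data, inflow equals outflow at every context. Hence $\varphi$ is constant and $M=\mathbb E|\xi|\le\ell$. The same conservation law, applied to $\chi=1-\psi$, gives

$$\sum_{s,s'}Q(s,s')(\chi(s)-\chi(s'))^2=2\sum_s\chi(s)\sum_{s'}Q(s,s')(\chi(s)-\chi(s'))=2p.$$

In the last step, $\varnothing$ contributes $p$ to the outer sum, $\chi$ vanishes on leaf contexts, and the inner sum vanishes elsewhere.

Along each attempt, $\chi$ moves from $1$ to $0$ and back. By Cauchy–Schwarz, its squared increments sum to at least $4/\ell$. Thus $p\ge2/\ell$, and Lemma 1 gives $H\le W\ell^2/2$.

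For DFS, the calculation leading to (3) applies with $\rho=1$. Each of the first $K-1$ diamonds reverses the student with the same probability $\gamma\ge1/21$ from either side. Let $T_j$ be the probability of crossing $j$ consecutive such diamonds before leaving them on the entry side. It is the same in both directions, and $T_0=1$. Summing over repeated reversals gives

$$T_{j+1}=\frac{T_j(1-\gamma)}{1-(1-T_j)\gamma},\qquad\text{so}\qquad\frac1{T_{j+1}}=\frac1{T_j}+\frac\gamma{1-\gamma}.$$

Therefore $1/p\ge1/T_{K-1}\ge K/20$. Since $M=\ell$, Lemma 1 yields $H\ge(W-1)\ell K/20$. ∎
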